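# Chromatic Balls: The Exact Approximation Ratio and a Linear-Time Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic Balls, the original algorithm for chromatic correlation clustering, repeatedly draws a random edge and clusters it with the vertices that extend it to a monochromatic triangle. Its known guarantee grows linearly with the maximum degree, and later work obtained constant factors by turning to other algorithms. We ask whether the dependence on the degree is real, and show that it is not: the approximation ratio of Chromatic Balls is exactly 5, for any number of colors. In contrast, the lazy variant that was proposed to correct its mistakes has ratio at least linear in the degree.

We then give a correction that provably helps. One round of vertex moves around each pivot yields a 2.21-approximation in linear time. The best previous linear-time guarantee for the problem was 3. Even with a single color, the best guarantee for a locally corrected pivot algorithm was 2.997.

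**Keywords:** Correlation clustering, edge-labeled graphs, pivot algorithms.

## 1. INTRODUCTION

Pivoting is one of the simplest ways to cluster a graph: draw a random seed, cut out a ball around it, and continue on what is left. When the seed is a vertex and the ball is its neighborhood, this is the Balls (or Pivot) algorithm of Ailon et al. [1]. Its approximation ratio for correlation clustering [3] is exactly 3.

Bonchi, Gionis, Gullo, and Ukkonen [5] considered graphs with colored edges, where each cluster should resemble a clique of one color. A vertex does not specify a color, so their algorithm, Chromatic Balls, pivots on an *edge*. They proved a ratio of $6(2D_{\max}-1)$, where $D_{\max}$ is the maximum degree. They also observed that the balls can be too small, and proposed Lazy Chromatic Balls, which keeps growing them.

Subsequent work obtained constant factors with different algorithms (see Section 5). To our knowledge, it left two basic questions unasked. *How good is pivoting on a random edge? And does correcting the ball improve the worst case?*

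**Contributions.** We answer both questions.

- The approximation ratio of Chromatic Balls is **exactly 5**, with no assumption on degrees or colors (Theorem 1).
- The ratio of Lazy Chromatic Balls is at least $(D_{\max}-1)/4$, already with one color (Proposition 1).
- A different correction, which we call Repaired Balls, has ratio at most $(9-\sqrt{21})/2<\mathbf{2.21}$ and runs in linear time (Theorem 2). It has no parameters and solves no linear program. This improves on the linear-time ratio 3 of Klodt et al. [11]. With one color, it also improves on the ratios 2.997 [4] and 2.9991 [13] of recent refinements of Pivot.

Section 2 fixes notation. Section 3 analyzes Chromatic Balls, and Section 4 treats the two corrections. Section 5 compares our results with earlier work.

## 2. PROBLEM DEFINITION

An instance is a graph $G=(V,E,L,\ell)$ with $n$ vertices and $m$ edges, in which each edge $xy$ has a color $\ell(x,y)\in L$. For a non-edge we write $\ell(x,y)=l_0\notin L$. Pairs are unordered, and a *$c$-edge* is an edge of color $c$.

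**Problem 1 (CHROMATIC-CORRELATION-CLUSTERING [5])** *Partition $V$ into clusters and give each cluster a color, so as to minimize the number of* errors. *An error is either*

- *an* internal error*: a pair inside a cluster that is not an edge of that cluster's color, or*
- *a* cut edge*: an edge between two clusters.*

We say that a solution *pays* for its errors, and write $\mathrm{OPT}(G)$ for the minimum cost. The approximation ratio of a randomized algorithm is the least $r$ such that its expected cost is at most $r\cdot\mathrm{OPT}(G)$ for all $G$. The case $|L|=1$ is ordinary correlation clustering.

## 3. THE Chromatic Balls ALGORITHM

The *ball* of an edge $e=uv$ is
$$B(e)=\{u,v\}\cup\{x \mid \ell(u,x)=\ell(v,x)=\ell(u,v)\}.$$

> **Algorithm 1** Chromatic Balls [5]
>
> 1. While $G$ has an edge: choose an edge $e$ uniformly at random, output $B(e)$ with the color of $e$, and delete $B(e)$ from $G$.
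> 2. Output the remaining vertices as singletons.

**Example 1** *Let $G$ be a one-colored clique on $n\ge4$ vertices with one edge $xy$ removed, so that $\mathrm{OPT}(G)=1$. Each of the $2(n-2)$ pivots incident to $x$ or $y$ isolates the other of these two vertices, at cost $n-2$. Each of the other $\binom{n-2}{2}$ pivots gives cost 1. The expected cost is*
$$\frac{2(n-2)^2+\binom{n-2}{2}}{\binom n2-1}=\frac{5n-11}{n+1},$$
*which tends to 5.*

### 3.1 Theoretical analysis

We show that Example 1 is asymptotically the worst case. Fix any *reference* solution. Apart from the errors of that solution, the algorithm can pay for two kinds of pairs.

**Definition 1 (lost and merged pairs)** *An edge is* lost *if it lies inside a reference cluster, has that cluster's color, and is paid for by the algorithm. A non-edge is* merged *if it joins two reference clusters and the algorithm puts its endpoints together.*

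The analysis in [5] charges the cost to bad triplets. We instead follow one reference cluster at a time, and only until one of its correctly colored edges becomes the pivot.

**Bounding the lost edges.** The next lemma is the main step.

**Lemma 1** *Let $C\subseteq V$ and $c\in L$. Call a pair inside $C$* good *if it is a $c$-edge, and* bad *otherwise. Let $b$ be the number of bad pairs, and $h$ the number of edges with exactly one endpoint in $C$. The expected number of good pairs that Chromatic Balls pays for is at most*
$$\Phi=4b+\tfrac54h .$$

**Proof.** We use induction on $|V|$. Let $k=|C|$, and let $g=\binom k2-b$ be the number of good pairs. If $g\le\Phi$ there is nothing to prove, and this covers all edgeless graphs. Otherwise $g>4b$, so $k\ge2$ and
$$\tfrac54\,g>\tbinom k2. \tag{1}$$

For $x\in C$, let $g_x$, $b_x$, and $h_x$ count the good pairs, the bad pairs, and the edges leaving $C$ at $x$. Thus $g_x+b_x=k-1$. Let $\Lambda(e)$ be the expected number of good pairs paid for, given that the first pivot is $e$. We must show that $\sum_{e\in E}(\Lambda(e)-\Phi)\le0$. We split the pivots into three classes.

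*(i) Good pivots.* Let $e=uv$ be good. The ball has color $c$, so a good pair can be paid for, now or later, only if it has an endpoint $x\in C\setminus B(e)$. For such an $x$, one of $ux$ and $vx$ is bad. Hence
$$\Lambda(uv)\le\sum_{x:\,ux\text{ bad}}g_x+\sum_{x:\,vx\text{ bad}}g_x .$$
Summing over the $g$ good pivots, and using $2g_ug_x\le g_u^2+g_x^2$, gives
$$\sum_{e\text{ good}}(\Lambda(e)-\Phi)\le\sum_{\{u,x\}\text{ bad}}2g_ug_x-g\Phi\le\sum_{x\in C}b_xg_x^2-g\Phi. \tag{2}$$

For any other pivot $e$, let $Z=B(e)\cap C$. Let $\lambda(e)$ be the number of good pairs that meet $Z$ and are paid for. Deleting $B(e)$ decreases $b$ by at least $\frac12\sum_{x\in Z}b_x$, and decreases $h$ by at least $\sum_{x\in Z}h_x$. The induction hypothesis for $C\setminus Z$ in $G-B(e)$ therefore gives
$$\Lambda(e)-\Phi\le\lambda(e)-\sum_{x\in Z}(2b_x+h_x). \tag{3}$$

*(ii) Pivots of color $c$ with exactly one endpoint in $C$.* Good pairs inside $Z$ are not paid for, so $\lambda(e)\le|Z|(k-|Z|)\le k^2/4$. The endpoint $x\in C$ of the pivot has $h_x\ge1$. There are at most $h$ such pivots, so by (3) they contribute at most
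$$h\,(k^2/4-1). \tag{4}$$

*(iii) All remaining pivots.* These have a color other than $c$, or have no endpoint in $C$. Since $\lambda(e)\le\sum_{x\in Z}g_x$, inequality (3) gives
$$\Lambda(e)-\Phi\le\sum_{x\in Z}(g_x-2b_x-h_x).$$
Fix $x\in C$. If $x\in B(e)$, then each endpoint of $e$ other than $x$ is joined to $x$ by an edge that is bad or leaves $C$. So $x$ lies in the balls of at most
$$\binom{b_x+h_x+1}{2}=\frac{b_x(b_x+1)}2+\frac{h_x(h_x+2b_x+1)}2$$
pivots of this class. By the inequality $st\le(s+t)^2/4$,
$$(h_x+2b_x+1)(g_x-2b_x-h_x)\le(g_x+1)^2/4\le k^2/4 .$$
Vertices with $g_x-2b_x-h_x<0$ contribute nothing positive. Hence the class contributes at most
$$\sum_{x\in C}\frac{b_x(b_x+1)}2\,g_x+\frac{hk^2}{8}. \tag{5}$$

Adding (2), (4), and (5), and using $g_x+(b_x+1)/2\le k$, we obtain
$$\sum_{e\in E}(\Lambda(e)-\Phi)\le\Big(k\sum_{x\in C}b_xg_x-4bg\Big)+h\Big(\frac{3k^2}{8}-1-\frac54g\Big).$$
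Since $g_x=k-1-b_x$, the sequences $(b_x)$ and $(g_x)$ are oppositely ordered. Chebyshev's sum inequality gives
$$k\sum_x b_xg_x\le\Big(\sum_x b_x\Big)\Big(\sum_x g_x\Big)=4bg,$$
so the first bracket is nonpositive. The second bracket is negative by (1), because
$$\binom k2-\Big(\frac{3k^2}8-1\Big)=\frac{(k-2)^2+4}{8}>0. \qquad\square$$

**Bounding the merged non-edges.** Here a double count suffices.

**Lemma 2** *If the reference solution has $H$ cut edges, the expected number of merged non-edges is at most $H/2$.*

**Proof.** For an edge $e$, let $\mu(e)$ count the non-edges inside $B(e)$ that join two reference clusters. Let $\nu(e)$ count the cut edges of the reference solution that meet $B(e)$. We claim that $2\sum_e\mu(e)\le\sum_e\nu(e)$.

Let $xy$ be counted in $\mu(uv)$. Then $u,v,x,y$ are distinct, and the five pairs among them other than $xy$ are edges of one color. At least one of $ux$ and $uy$ is a cut edge. If it is $ux$, it is counted in $\nu(vy)$, because $u\in B(vy)$. If it is $uy$, it is counted in $\nu(vx)$. In the same way, one of $vx$ and $vy$ is a cut edge, counted in $\nu(uy)$ or $\nu(ux)$ respectively.

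We have found two distinct items (pivot, cut edge) counted in $\sum_e\nu(e)$. Each determines the set $\{u,v,x,y\}$, hence its only non-edge $xy$, and hence $uv$. This proves the claim.

The lemma is trivial if $m=0$. Otherwise, by induction on $|V|$, the expectation is at most
$$\frac1m\sum_{e}\Big(\mu(e)+\frac{H-\nu(e)}2\Big)\le\frac H2. \qquad\square$$

**The approximation ratio.** Combining the two bounds gives our first result.

**Theorem 1** *If $G$ has a solution with $I$ internal errors and $H$ cut edges, then the expected cost of Chromatic Balls is at most $5I+4H$. For every number of colors, the approximation ratio of Chromatic Balls is exactly 5.*

**Proof.** Take this solution as the reference, and apply Lemma 1 to each of its clusters. Every cut edge leaves two clusters, so the expected number of lost edges is at most $4I+\frac52H$. Every pair that the algorithm pays for is an error of the reference solution, a lost edge, or a merged non-edge. By Lemma 2, the expected cost is at most
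$$(I+H)+\big(4I+\tfrac52H\big)+\tfrac12H=5I+4H.$$
Taking an optimal solution shows that the ratio is at most 5. Example 1 shows that it is at least 5. $\square$

## 4. OTHER ALGORITHMS

In Example 1 the ball misses a vertex that is adjacent to nearly all of it. This suggests correcting each ball before deleting it.

### 4.1 Lazy Chromatic Balls

Lazy Chromatic Balls [5] chooses its pivot edge $uv$ from a distribution that favors high degrees. It then repeatedly adds any vertex that forms a triangle of color $\ell(u,v)$ with one of $u,v$ and another current member of the cluster. This growth rule destroys the constant guarantee.

**Proposition 1** *For every $D\ge3$ there is a one-colored graph of maximum degree $D$ on which Lazy Chromatic Balls pays at least $(D-1)/4$ times the optimum, however the pivot is chosen.*

**Proof.** Take an edge $ab$ and $t=D-1$ pairwise non-adjacent vertices, each joined to both $a$ and $b$. Every pivot contains $a$ or $b$, say $a$. Then $b$ is either the other endpoint or forms a triangle with the pivot, so it enters the cluster. Every other vertex then enters through its triangle with $a$ and $b$. The cost is $\binom t2$. Keeping one triangle and making all other vertices singletons costs $2(t-1)$, so the ratio is at least $t/4$. $\square$

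### 4.2 Repaired Balls

The lazy rule ignores the cost of the pairs formed by the vertices it admits. Our rule reserves one unit for every pair of moved vertices: the $j$-th move is accepted only if, made alone, it would save at least $j$.

We pivot on a vertex and try every color present at it. The moves either add a vertex to the ball or eject a vertex as a singleton. These two kinds of moves, and the idea of limiting their number, come from the ModifiedPivot algorithm of Behnezhad et al. [4].

**Definitions.** All notation refers to the current graph. Fix a vertex $u$ and a color $c$. Let $N$ consist of $u$ and all its neighbors, and let
$$K_c=\{u\}\cup\{x\mid\ell(u,x)=c\}\subseteq N.$$
For a set of moves $X\subseteq V\setminus\{u\}$, the *step* $(c,X)$ outputs the cluster $K=K_c\,\triangle\,X$ with color $c$. It also outputs the vertices of $N\setminus K$ as singletons, and deletes $N\cup K$.

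Let $\eta(x,y)$ be 1 for an edge and 0 for a non-edge. Let $\sigma(x,y)$ be $1$ for a $c$-edge, $0$ for any other edge, and $-1$ for a non-edge. A pair costs $\eta-\sigma$ if it lies inside $K$, and $\eta$ if it is separated. So the cost of the step, counting all pairs that meet $N\cup K$, is
$$P_c(X)=\sum_{\{x,y\}}\Big(\eta(x,y)\,\mathrm I\big[\{x,y\}\cap(N\cup K)\ne\emptyset\big]-\sigma(x,y)\,\mathrm I\big[x,y\in K\big]\Big), \tag{6}$$
where $\mathrm I[\cdot]$ is the indicator function. The *gain* of a vertex $x\neq u$ is $w_c(x)=P_c(\emptyset)-P_c(\{x\})$. The *estimated cost* of the step is
$$\widehat P_c(X)=P_c(\emptyset)-\sum_{x\in X}w_c(x)+\binom{|X|}2 .$$

> **Algorithm 2** Repaired Balls
>
> While $G$ has a vertex:
>
> 1. Choose a vertex $u$ uniformly at random. If it is isolated, output it, delete it, and skip steps 2 and 3.
> 2. For each color $c$ of an edge at $u$, list the vertices of positive gain as $x_1,x_2,\dots$ in nonincreasing order of gain, and set $X_c=\{x_j\mid w_c(x_j)\ge j\}$.
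> 3. Perform the step $(c,X_c)$ with the smallest value of $\widehat P_c(X_c)$.

**Lemma 3** *The cost of the step performed at $u$ is at most $\widehat P_c(X)$, for every color $c$ of an edge at $u$ and every $X\subseteq V\setminus\{u\}$.*

**Proof.** Adding a $j$-th vertex $x$ to $X$ changes $\widehat P_c$ by $j-1-w_c(x)$. Gains are integers, so $X_c$ minimizes $\widehat P_c$. It remains to show that $P_c\le\widehat P_c$.

Write the summand of (6) as a multilinear polynomial $p_{xy}(s,t)$ in $s=\mathrm I[x\in X]$ and $t=\mathrm I[y\in X]$. Its first term is constant if $x$ or $y$ lies in $N$, and equals $\eta\cdot(s+t-st)$ otherwise. Its second term contributes $\pm\sigma$ to the coefficient of $st$. That coefficient is therefore at most 1. The polynomials $P_c$ and $\widehat P_c$ have the same constant and linear terms, and every quadratic coefficient of $\widehat P_c$ equals 1. $\square$

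**Comparison with an optimal solution.** Fix an optimal solution of the current graph with as many clusters as possible. From now on, "error" and "cluster" refer to this solution. Give each non-isolated singleton the color of one of its edges. Set
$$\theta=\frac{\sqrt{21}-3}{2}\approx0.791,\qquad \alpha=3-\theta=2\theta+\theta^2=\frac{9-\sqrt{21}}2 .$$

**Definition 2 (types)** *Let $u$ lie in a cluster $C$ of color $c$. The type of a vertex $x\neq u$, as seen from $u$, is given by the following table. We use the same letters for the sets of vertices of each type.*

| | $ux$ is a $c$-edge | $ux$ is another edge | $ux$ is a non-edge |
|---|---|---|---|
| $x\in C$ | $A$ | $W$ | $M$ |
| $x\notin C$ | $S$ | $T$ | $O$ |

The pair $ux$ is an error unless $x$ has type $A$ or $O$. For $x,y\ne u$, Table 1 defines a *charge* $\beta_u(xy)$.

**Table 1: The charge $\beta_u(xy)$, where $c$ is the color of the cluster of $u$.**

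| types of $x,y$ | $xy$ is a $c$-edge | $xy$ is another edge | $xy$ is a non-edge |
|---|---|---|---|
| $AA$ | $0$ | $1$ | $1$ |
| $AS$ | $\theta$ | $1$ | $1-\theta$ |
| $AW$ | $1-\theta$ | $1$ | $\theta$ |
| $AM$ | $1-\theta+\theta^2/2$ | $1+\theta^2/2$ | $\theta+\theta^2/2$ |
| $SS$ | $2\theta+\theta^2$ | $1+\theta^2$ | $(1-\theta)^2$ |
| $SW,\ SM$ | $1-\theta+\theta^2$ | $1+\theta^2$ | $\theta+\theta^2$ |
| $WW,\ WM$ | $1+\theta^2$ | $1+\theta^2$ | $\theta^2$ |
| $MM$ | $2\theta$ | $2\theta$ | $0$ |
| $MO$ | $\theta$ | $\theta$ | $0$ |
| $OO$ | $0$ | $0$ | $0$ |
| $AO,\ SO,\ WO$, or $T$ with any type | $1$ | $1$ | $0$ |

**Lemma 4** *Let $\mathrm{cost}(u)$ be the cost of the step performed at pivot $u$, and let $\mathrm{err}(u)$ be the number of errors containing $u$. Then*
$$\mathrm{cost}(u)\le \mathrm{err}(u)+\sum_{\{x,y\}\not\ni u}\beta_u(xy).$$

**Proof.** The claim is trivial if $u$ is isolated, so assume it is not. If $|C|>1$, making $u$ a singleton changes the cost of the optimal solution by $|A|-|M|$ and adds a cluster. Hence $|A|>|M|$. If $|C|=1$, then $A=M=\emptyset$. In both cases $|M|\le|A|$, and $c$ is the color of an edge at $u$.

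The moves that turn $K_c$ into $C$ are those in $S\cup W\cup M$. Let $X$ contain each of these vertices independently with probability $\theta$. By Lemma 3, $\mathrm{cost}(u)\le\mathrm E[\widehat P_c(X)]$. With $\theta_x=\Pr[x\in X]$, the pair $xy$ contributes
$$p_{xy}(0,0)+\theta_x\big(p_{xy}(1,0)-p_{xy}(0,0)\big)+\theta_y\big(p_{xy}(0,1)-p_{xy}(0,0)\big)+\theta_x\theta_y$$
to this expectation. By (6), the contributions are as follows:
$$\begin{array}{ll@{\qquad}ll}
AA: & \eta-\sigma & AS: & \eta-(1-\theta)\sigma\\
AW,\,AM: & \eta-\theta\sigma & SS: & \eta-(1-2\theta)\sigma+\theta^2\\
SW,\,SM: & \eta-\theta\sigma+\theta^2 & WW,\,WM: & \eta+\theta^2\\
MM: & 2\theta\eta+\theta^2 & MO: & \theta\eta\\
OO: & 0 & \text{all others}: & \eta .
\end{array}$$

In this list the pivot behaves like a vertex of type $A$. So a pair $ux$ contributes $0$ if $x\in A\cup O$, contributes $\theta$ if $x\in S\cup M$, and contributes $1$ if $x\in W\cup T$. These contributions total at most $\mathrm{err}(u)$.

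For the other pairs, note that $\theta^2\binom{|M|}2\le\frac{\theta^2}2|A||M|$. We may therefore drop the term $\theta^2$ from each $MM$ pair and add $\theta^2/2$ to each $AM$ pair. The result is Table 1. $\square$

**Summing over triplets.** Say that $u$ *removes* an error if the error has an endpoint equal or adjacent to $u$. Such a pair is absent from the graph after a step at $u$. As in [1, 7], we compare costs and removals on each triplet.

**Lemma 5** *Let $x,y,z$ be distinct, and let $\rho$ be the number of errors among $xy,xz,yz$ that are removed by the third vertex. Then*
$$\beta_x(yz)+\beta_y(xz)+\beta_z(xy)\le\alpha\rho .$$

**Proof.** Write $\beta_x,\beta_y,\beta_z$ for the three charges. We distinguish cases by the number of edges in the triplet.

*No edge.* All types are $M$ or $O$, and all three charges vanish.

*One edge, say $xy$.* Here $\rho$ is the number of vertices among $x,y$ that share a cluster with $z$.

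- If $\rho=0$, all three charges vanish.
- If $\rho=1$, say $x$ is with $z$. Then $\beta_z=\theta$ (types $MO$), $\beta_y=0$, and $\beta_x\le\theta+\theta^2$ ($SM$ or $TM$). The sum is at most $2\theta+\theta^2=\alpha$.
- If $\rho=2$, then $\beta_z=2\theta$ ($MM$) and $\beta_x,\beta_y\le\theta+\theta^2/2$ ($AM$ or $WM$). The sum is at most $4\theta+\theta^2\le2\alpha$.

*At least two edges.* Every vertex has a neighbor in the triplet, so $\rho$ is the number of errors in the triplet.

- If $\rho=0$, the triplet lies in one cluster and its three pairs have that cluster's color. All charges vanish.
- If $\rho=1$, let $xy$ be the error. We may assume that $zx$ is an edge, so $z$ and $x$ share a cluster.
  - If $zy$ is an edge too, then $y$ is in this cluster, and $zx$ and $zy$ have its color. So $\beta_z=1$ ($AA$) and $\beta_x,\beta_y\le1-\theta+\theta^2/2$ ($AW$ or $AM$). The sum is at most $3-2\theta+\theta^2\le3-\theta=\alpha$.
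  - Otherwise $y$ is in another cluster and $xy$ is an edge. So $\beta_z=1$ ($AO$), $\beta_y=1$ ($SO$ or $TO$), and $\beta_x\le1-\theta$ ($AS$ or $AT$). The sum is at most $3-\theta=\alpha$.
- If $\rho=2$, let $xy$ be the pair that is not an error.
  - If the triplet lies in one cluster, then $\beta_x,\beta_y\le1+\theta^2/2$ ($AW$ or $AM$) and $\beta_z\le1+\theta^2$ ($WW$, $WM$, or $MM$). The sum is at most $3+2\theta^2=9-6\theta$. This is at most $6-2\theta=2\alpha$, since $\theta\ge3/4$.
  - Otherwise, either $x$ and $y$ see each other as type $O$, or each of them sees types $AS$ or $AT$. In both cases $\beta_x,\beta_y\le1$. No entry of Table 1 exceeds $\alpha$, so the sum is at most $2+\alpha\le2\alpha$.
- If $\rho=3$, the claim holds because no entry of Table 1 exceeds $\alpha$. $\square$

**Computational complexity.** We assume adjacency lists, with colors given as integers in $[1,m]$, and we maintain the current degrees. Put $s_c(x)=\sum_{y\in K_c\setminus\{x\}}\sigma(x,y)$. This is the number of neighbors of $x$ in $K_c$, plus the number of its $c$-neighbors in $K_c$, minus $|K_c\setminus\{x\}|$. Up to sign, it is the score used by the Alternating Minimization algorithm of [5]. By (6),
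$$w_c(x)=\begin{cases}-s_c(x) & x\in K_c,\\ s_c(x) & x\in N\setminus K_c,\\ s_c(x)-|\{y\notin N\mid xy\in E\}| & x\notin N.\end{cases}$$

One scan of the lists of $N$ gives the number of edges meeting $N$. It also gives the last count above for every $x$ with a neighbor in $N$. A vertex of positive gain lies in $K_c\setminus\{u\}$ or has a neighbor there. So one scan of the lists of $K_c\setminus\{u\}$ gives $P_c(\emptyset)$ and all positive gains.

If there are $q$ positive gains, we sort them by counting sort with keys capped at $q$. The cap does not change $X_c$, because every gain of at least $q$ is accepted.

The sets $K_c\setminus\{u\}$ are disjoint for different colors. Hence an iteration takes time proportional to the number of deleted vertices plus the total length of their lists. The total time is $\mathcal O(n+m)$.

**Theorem 2** *Repaired Balls runs in time $\mathcal O(n+m)$, and its expected cost is at most*
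$$\frac{9-\sqrt{21}}2\,\mathrm{OPT}(G)\le2.21\,\mathrm{OPT}(G).$$
*In particular, this holds for ordinary correlation clustering.*

**Proof.** The running time was established above. Let $R(u)$ be the number of errors that $u$ removes. It equals $\mathrm{err}(u)$ plus the number of removed errors that do not contain $u$. Summing Lemma 4 over all $u$, and applying Lemma 5 to every triplet, gives
$$\sum_u\mathrm{cost}(u)\le\alpha\sum_uR(u).$$
After a step at $u$, the optimal solution restricts to a solution of the remaining graph with cost at most $\mathrm{OPT}(G)-R(u)$. By induction on $n$, the expected cost is at most
$$\frac1n\sum_u\Big(\mathrm{cost}(u)+\alpha\big(\mathrm{OPT}(G)-R(u)\big)\Big)\le\alpha\,\mathrm{OPT}(G). \qquad\square$$

The following instance, also used in [4], shows that the ratio of Repaired Balls is at least 2.

**Example 2** *Join two cliques of size $k\ge3$ by one edge, all in one color, so that $\mathrm{OPT}(G)=1$. With probability $1/k$ the first pivot is an endpoint of this edge. The other endpoint is then ejected, and the cost is $k$. Otherwise the cost is 1. The expected cost is $2-1/k$.*

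## 5. RELATED WORK

**Chromatic correlation clustering.** The problem and the algorithms of Sections 3 and 4.1 are due to Bonchi et al. [5]. We know of no earlier bound for Chromatic Balls that is independent of the degree. Anava et al. [2] gave the first constant factors: 11 by a combinatorial reduction, and 4 by linear programming. Theorem 1 shows that the original algorithm already met a better guarantee than the first of these. Klodt et al. [11] proved that Pivot, run without looking at colors, is a 3-approximation.

Linear programming gives ratios of 2.5 [15], 2.15 [9], and $18/11+\varepsilon$ [12], the last in time $n^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(|L|)$. A recent preprint [14] states a ratio of 2.06 for a strengthened standard relaxation. Theorem 2 thus does not improve the best polynomial-time ratio. To our knowledge, it is the first ratio below 3 for the chromatic problem that needs no linear program.

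**Correlation clustering.** With one color, ratios below 1.39 are known in polynomial time [10]. Ratios $1.847+\varepsilon$ [8] and $1.485+\varepsilon$ [6] are attainable even in sublinear time, but with very large constants and exponential dependence on $1/\varepsilon$; see the discussion in [13].

The works closest to Section 4.2 are those of Behnezhad et al. [4] and Lolck et al. [13]. The former moves a subsample of the vertices that pass fixed similarity thresholds, and proves ratio 2.997 by packing bad triangles. The latter removes near-cliques before pivoting, and proves ratio 2.9991 in time $\mathcal O(m\log n)$. Like us, it classifies triplets by their position in an optimal solution. Comparing a local step with an optimal cluster is also central to the local search of [8]. What we add is the estimate $\widehat P_c$, which can be minimized exactly by sorting and then compared with a random partial move toward the optimal cluster.

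## 6. CONCLUSIONS

The dependence on the degree in the guarantee of Chromatic Balls came from its analysis: the true ratio is 5. Growing balls through triangles makes the ratio unbounded. Accepting the $j$-th move only when it saves at least $j$ gives ratio 2.21 in linear time.

The exact ratio of Repaired Balls lies between 2 and 2.21 and remains open. Our results are theoretical, and we have not compared the algorithms experimentally.
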